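# The Price of Projection in Bounded Kernel-Based Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projectron keeps its support set bounded by storing a misclassified instance only when its distance from the span of the stored instances exceeds a threshold $\eta$. On data with margin $\gamma$, its known mistake bound is $1/(\gamma-\eta)^2$, against $1/\gamma^2$ for the Perceptron. We ask how much of this loss is forced by the storage rule. For $\eta\le\gamma/10$, none of it is. We give an algorithm with the same rule and the same quadratic space complexity that makes at most $1/\gamma^2$ mistakes, which is optimal even with unlimited memory. A second algorithm makes $O(1/\gamma^2)$ mistakes uniformly over all $\eta<\gamma$, and its bound on non-separable data is optimal up to a universal constant. No finite bound is possible for $\eta\ge\gamma$. We also determine the asymptotically exact worst case of the Projectron itself, which is of order $1/(\gamma^2-\eta^2)$.

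## 1 Introduction

The kernel-based Perceptron stores every instance that it misclassifies. On data of norm at most one and margin $\gamma$, it makes at most $1/\gamma^2$ mistakes [Novikoff, 1962], and no deterministic algorithm has a better guarantee. On noisy data, however, its set of stored instances, the *support set*, grows forever.

One remedy is to fix a budget and remove instances when it is exceeded [Cesa-Bianchi and Gentile, 2006, Dekel et al., 2008, Liao et al., 2024]. Another is to refuse instances that are almost linearly dependent on the stored ones [Csató and Opper, 2001, Engel et al., 2004]. The *Projectron* of Orabona et al. [2008, 2009], also described in Idiap [2009], combines the second remedy with the Perceptron update. Its support set is bounded for every continuous kernel on a compact domain. Its number of mistakes $M$ satisfies

$$(1-\eta\|g\|)\,M\le\|g\|\sqrt M+D \tag{1}$$

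for every competitor $g$ with cumulative hinge loss $D$. On separable data, with $\gamma=1/\|g\|>\eta$, this gives $M\le1/(\gamma-\eta)^2$. Later work refined the estimates of the number of instances that such a test admits [Sun et al., 2012, Li and Liao, 2023]. We know of no improvement on the dependence on $\eta$ in (1), and of no matching lower bound.

The bound suggests that forgetting a residual of length $\eta$ must cost $\eta$ in margin. In this paper we test that suggestion by fixing the Projectron's rule for storing instances and leaving the rest of the algorithm free. *How many additional mistakes does the rule itself cause?* We find that the Projectron does make additional mistakes for every fixed ratio $\eta/\gamma>0$, but that its update is largely responsible for them.

Our contributions are the following.

1. The *Reweighted Projectron* satisfies $M\le\|g\|^2+7D$ whenever $\eta\|g\|\le1/10$. On separable data this is exactly Novikoff's bound. The coefficient 7 can be brought arbitrarily close to the Perceptron's 2 as $\eta\|g\|\to0$.
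2. The *Split Projectron* satisfies $M=O\big(\|g\|^2+D/(1-\eta\|g\|)\big)$ throughout the range $\eta\|g\|<1$.
3. The latter rate is optimal. Moreover, Novikoff's bound cannot be kept exactly for a fixed ratio $\eta/\gamma>1/\sqrt2$ and small $\gamma$.
4. The Projectron makes at most $j_0^2/(\gamma^2-\eta^2)$ mistakes on separable data, where $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$. This constant is the best possible.

Section 2 defines the setting. Sections 3 and 4 present the two algorithms, and Section 5 gives the lower bounds. Section 6 treats the Projectron, and Section 7 discusses what remains open.

## 2 Problem Setting and the Projectron Algorithm

Let $k$ be a positive definite kernel on $\mathcal X$ with $k(\mathbf x,\mathbf x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $\phi(\mathbf x)=k(\mathbf x,\cdot)$. On round $t$ the algorithm receives $\mathbf x_t$, predicts a label, and is told $y_t\in\{-1,+1\}$. We take $\operatorname{sign}(0)=+1$. For a competitor $g\in\mathcal H$ we put

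$$\ell_t=\max\{0,1-y_tg(\mathbf x_t)\},\qquad D=\sum_t\ell_t .$$

Fix $0<\eta<1$. Let $\mathcal S$ be the current support set, and let $P$ be the orthogonal projection onto the span of $\phi(\mathcal S)$. An instance is *far* if $\|\phi(\mathbf x)-P\phi(\mathbf x)\|>\eta$, and *near* otherwise.

We call a deterministic algorithm *$\eta$-projective* if it obeys two rules:

- It observes an instance $\mathbf x$ only through $k(\mathbf x,\mathbf x)$ and the values $k(\mathbf x,\mathbf x')$ for $\mathbf x'\in\mathcal S$.
- Starting from $\mathcal S=\emptyset$, it stores exactly those instances that are both far and misclassified.

The images of the stored instances are more than $\eta$ apart. Hence $|\mathcal S|$ never exceeds the $\eta$-packing number of $\phi(\mathcal X)$, which is finite for a continuous kernel on a compact domain. Every such algorithm therefore shares the Projectron's boundedness guarantee.

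The Projectron is the $\eta$-projective algorithm that starts from $f=0$ and predicts $\operatorname{sign}f(\mathbf x)$. On a mistake it first updates $\mathcal S$ and then adds $yP\phi(\mathbf x)$ to $f$. The following lemma underlies all our upper bounds. The analysis leading to (1) uses it with $\|g\|$ in place of $\|g-Pg\|$.

**Lemma 1** *Consider a mistake on $(\mathbf x,y)$, on which $g$ has hinge loss $\ell$. Let $z=yP\phi(\mathbf x)$, with $P$ taken after the storage decision. Then $\|z\|\le1$, and*

$$\langle g,z\rangle\ge\begin{cases}1-\ell&\text{if }\mathbf x\text{ was far},\\ 1-\eta\|g-Pg\|-\ell&\text{if }\mathbf x\text{ was near}.\end{cases}$$

**Proof** In the first case $z=y\phi(\mathbf x)$. In the second,

$$yg(\mathbf x)-\langle g,z\rangle=y\langle g-Pg,\ \phi(\mathbf x)-P\phi(\mathbf x)\rangle\le\eta\|g-Pg\|.\qquad\blacksquare$$

## 3 The Reweighted Projectron Algorithm

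We first derive the algorithm from a lower bound on the competitor's norm. We then describe its implementation and prove its mistake bound.

### 3.1 Definition and Derivation

Suppose that the mistakes have produced vectors $z_i$ with $\langle g,z_i\rangle\ge\mu_i-\ell_i$, and that $f=\sum_iw_iz_i$ with $w_i\ge0$. Expanding $\|g-f\|^2\ge0$ gives

$$2\sum_iw_i\mu_i-\|f\|^2\le\|g\|^2+2\sum_iw_i\ell_i . \tag{2}$$

The Perceptron has $w_i=\mu_i=1$, and every mistake raises the left side by at least one. This is the dual view of Shalev-Shwartz and Singer [2007]. A near mistake has $\mu_i<1$, so the same step falls short.

A near mistake, however, adds no dimension to the span. If the earlier vectors are orthonormal, part of the new vector can be cancelled by changing their weights, which shortens the step in $f$. If they are far from orthonormal, a similar saving was available earlier. We use a log-determinant to carry these savings from one round to the next.

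The ingredients have precedents. Zhao et al. [2011] update the weight of an earlier support vector. The log-determinant appears in the analysis of the second-order Perceptron [Cesa-Bianchi et al., 2005]. It also appears in the cutting-plane method of Vaidya [1996], from which we borrow the removal of constraints with small leverage.

The algorithm has a parameter $\lambda\in(0,1]$. It keeps a list $\mathcal L$ of records $(z_i,\alpha_i,\mu_i)$, which determines the operator

$$A=I+\sum_{i\in\mathcal L}\alpha_iz_iz_i^\top ,$$

where $zz^\top$ denotes the map $v\mapsto\langle z,v\rangle z$. To *retire* a record is to delete it from $\mathcal L$ without changing $f$. Throughout this section $c=1/\ln2$. The algorithm appears in Figure 1.

> **Initialize:** $\mathcal S=\emptyset$, $\mathcal L=\emptyset$, $f=0$
>
> **For** each instance $\mathbf x$
>
> 1. **If** $\mathbf x$ is far, set $u=\phi(\mathbf x)$ and $\mu=1$. **Else** set $u=P\phi(\mathbf x)$ and $\mu=1-\lambda/10$.
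> 2. Set $v=A^{-1}u$, $\ d=(1-\lambda)u+\lambda v$, $\ B=A+uu^\top$, and $\xi_i=\langle z_i,v\rangle$ for $i\in\mathcal L$.
> 3. Predict the sign of
> $$s=\langle f,d\rangle+\lambda\sum_{i\in\mathcal L}\alpha_i\xi_i\Big(\mu_i-\frac c4+\frac c2\langle z_i,B^{-1}z_i\rangle\Big).$$
> 4. Receive $y$. **If** the prediction was wrong:
>    - (a) Set $f\leftarrow f+yd$, and $\alpha_i\leftarrow\alpha_i(1-y\xi_i)$ for $i\in\mathcal L$. Append $(yu,1,\mu)$ to $\mathcal L$. If $\mathbf x$ is far, add it to $\mathcal S$.
>    - (b) Retire every record with $\alpha_i>2.6$.
>    - (c) If $|\mathcal L|>10|\mathcal S|$, retire a record minimizing $\alpha_i\langle z_i,A^{-1}z_i\rangle$ for the current $A$.

Figure 1: The Reweighted Projectron algorithm.

### 3.2 Practical Considerations

Let $n=|\mathcal S|$. We represent vectors in the Gram–Schmidt basis of $\phi(\mathcal S)$, with one extra coordinate when $\mathbf x$ is far. Given the Cholesky factor of the Gram matrix, the coordinates of $u$ require $n+1$ kernel evaluations and $O(n^2)$ operations. The operator $A$ is the identity outside the span, so its inverse and determinant are finite-dimensional objects.

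A mistake appends one record, so step (c) maintains $|\mathcal L|\le10n$. This step can apply only after a near mistake. The algorithm thus holds $O(n^2)$ numbers besides $\mathcal S$, as the Projectron does, however many mistakes it makes.

After each mistake we recompute $A^{-1}$ and all the values $\langle z_i,A^{-1}z_i\rangle$, in time $O(n^3)$. A prediction then takes time $O(n^2)$, because

$$\langle z_i,B^{-1}z_i\rangle=\langle z_i,A^{-1}z_i\rangle-\frac{\xi_i^2}{1+\langle u,v\rangle}.$$

### 3.3 Analysis

We begin with the effect of one reweighting on the determinant.

**Lemma 2** *The weights $\alpha_i$ always lie in $[0,3.5]$. On a mistake, let $\tau=\langle u,v\rangle$ and $\nu=\|v\|^2$, and let $A'$ be the operator after step (a). Then $0\le\tau\le1$ and, with the weights taken before the step,*

$$\sum_{i\in\mathcal L}\alpha_i\xi_i^2=\tau-\nu\le\tau(1-\tau), \tag{3}$$

$$\ln\frac{\det A'}{\det A}\ge\ln(1+\tau)-y\sum_{i\in\mathcal L}\alpha_i\xi_i\langle z_i,B^{-1}z_i\rangle-0.8(\tau-\nu). \tag{4}$$

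**Proof** Assume inductively that the listed weights lie in $[0,2.6]$ at the start of the round. Then $A\succeq I$, so $0\le\tau\le\|v\|\le1$ and $|\xi_i|\le1$. The sum in (3) equals $\langle v,(A-I)v\rangle=\tau-\nu$, and $\nu\ge\tau^2$. This proves (3).

Since $|\xi_i|\le1$, the updated weights are non-negative. By (3) we have $\alpha_i|\xi_i|\le\sqrt{\alpha_i}/2$, so they are at most $2.6+\sqrt{2.6}/2<3.5$. Step (b) restores the inductive assumption.

For (4), put $q_i=\sqrt{\alpha_i}\,B^{-1/2}z_i$ and $X=\sum_i\xi_iq_iq_i^\top$. Then

$$A'=B^{1/2}(I-yX)B^{1/2},\qquad\det B=(1+\tau)\det A.$$

We have $\sum_jq_jq_j^\top\preceq I$ and $\|q_i\|^2\le\alpha_i$. Using $2\xi_i\xi_j\le\xi_i^2+\xi_j^2$, we obtain

$$\operatorname{tr}X^2=\sum_{i,j}\xi_i\xi_j\langle q_i,q_j\rangle^2\le\sum_i\xi_i^2\sum_j\langle q_i,q_j\rangle^2\le\sum_i\alpha_i\xi_i^2=\tau-\nu\le\frac14 .$$

The eigenvalues of $X$ therefore lie in $[-\frac12,\frac12]$. On this interval $\ln(1+t)\ge t-0.8t^2$, because $(t-\ln(1+t))/t^2$ is decreasing and equals $4\ln2-2<0.8$ at $t=-\frac12$. Summing over the eigenvalues of $-yX$ gives (4). ■

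We can now state the main result.

**Theorem 1** *Assume that the Reweighted Projectron is run with $\lambda\in(0,1]$ on any finite sequence of examples. For every $g\in\mathcal H$ with $\eta\|g\|\le\lambda/10$, its number of mistakes satisfies*

$$M\le\|g\|^2+(2+5\lambda)D .$$

*In particular, with $\lambda=1$ it makes at most $1/\gamma^2$ mistakes on every sequence with margin $\gamma\ge10\eta$.*

**Proof** For the analysis, a retired record keeps its last weight. Put $w_i=1-\lambda+\lambda\alpha_i$. Step (a) changes the sum $\sum_iw_iz_i$, taken over all records, by

$$yu-y\lambda\sum_{i\in\mathcal L}\alpha_i\xi_iz_i=yu-y\lambda(A-I)v=yd .$$

Hence $f=\sum_iw_iz_i$ at all times. Let $\zeta=\ln2-\frac12$, and define

$$G=\ln\det A-\frac12\sum_{i\in\mathcal L}\alpha_i-\zeta|\mathcal S|,\qquad\Phi=2\sum_iw_i\mu_i-\|f\|^2+\lambda c\,G .$$

We first bound $\Phi$ from above. The operator $A-I$ has rank at most $|\mathcal S|$ and trace at most $\sum_{i\in\mathcal L}\alpha_i$. Applying $\ln(1+t)\le t/2+\zeta$ to its nonzero eigenvalues shows that $G\le0$. Lemma 1 gives $\langle g,z_i\rangle\ge\mu_i-\ell_i$, and Lemma 2 gives $0\le w_i\le1+2.5\lambda$. By (2),

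$$\Phi\le\|g\|^2+(2+5\lambda)D .$$

Initially $\Phi=0$, so it suffices to show that each mistake raises $\Phi$ by at least one.

*Step (a).* Let $\chi=1$ for a near mistake and $\chi=0$ for a far one. The first two terms of $\Phi$ change by

$$2\mu-2y\lambda\sum_{i\in\mathcal L}\alpha_i\xi_i\mu_i-2y\langle f,d\rangle-\|d\|^2,$$

and $G$ changes by

$$\ln\frac{\det A'}{\det A}-\frac12+\frac y2\sum_{i\in\mathcal L}\alpha_i\xi_i-\zeta(1-\chi).$$

After substituting (4), the terms containing $y$ add up to $-2ys$, which is non-negative on a mistake. By convexity $\|d\|^2\le1-\lambda+\lambda\nu$. Since $c(\frac12+\zeta)=1$, the increase in $\Phi$ is at least

$$2\mu-1+\lambda c\zeta\chi+\lambda\Big[\log_2(1+\tau)-\tau-(0.8c-1)(\tau-\nu)\Big].$$

The function $\log_2(1+\tau)-\tau-\frac c8\tau(1-\tau)$ is concave on $[0,1]$ and vanishes at both ends, so it is non-negative. Also $0<0.8c-1<0.16<c/8$. By (3), the bracket is therefore non-negative. Step (a) gains at least $1$ on a far mistake, and at least $1-\lambda/5+\lambda c\zeta$ on a near one.

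*Steps (b) and (c).* Retiring a record $(z,\alpha,\mu)$ replaces $A$ by $A_-=A-\alpha zz^\top\succeq I$. Put $t=\alpha\langle z,A_-^{-1}z\rangle\le\alpha$. The only term of $\Phi$ affected is $G$, which changes by $\alpha/2-\ln(1+t)$. In step (b) this is non-negative, because $\ln(1+\alpha)\le\alpha/2$ for $\alpha\ge2.6$.

In step (c), the values $\alpha_i\langle z_i,A^{-1}z_i\rangle$ sum to $\operatorname{tr}(I-A^{-1})\le|\mathcal S|$, so the smallest is at most $1/10$. By the Sherman–Morrison formula this value equals $t/(1+t)$, and hence $t\le1/9$. The decrease in $G$ is then at most

$$\ln(1+t)-\frac t2\le\ln\frac{10}9-\frac1{18}<0.05 .$$

Step (c) applies only after a near mistake. The total gain on such a mistake is at least $1-\lambda/5+\lambda c(\zeta-0.05)$, which exceeds $1$ because $c(\zeta-0.05)>0.206$. ■

## 4 The Split Projectron Algorithm

When $\eta$ is close to $\gamma$, a near instance seems to retain almost no margin. However, Lemma 1 charges only for $\|g-Pg\|$. If each stored instance certifies an increase in $\|Pg\|$, then the span either has small dimension or supports a large margin. We exploit this by treating far and near instances separately.

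For near instances we use Bayesian logistic regression in $\mathbb R^N$, with the prior $\pi=\sum_{j\ge1}2^{-j}\mathcal N(0,4^jI)$. For a list $Z$ of vectors, let

$$\mathcal I(Z)=\int\prod_{z\in Z}\frac1{1+e^{-\langle w,z\rangle}}\,d\pi(w).$$

Given $p$ with $\|p\|\le1$, the *logistic rule* predicts a label $\hat y$ that maximizes $\mathcal I(Z,\hat yp)$. The list starts empty, and $yp$ is appended after each mistake. The next lemma follows the Gaussian comparison argument of Kakade and Ng [2004]. Write

$$\Lambda(N,R)=N\big(8+3\ln(1+R^2/N)\big).$$

**Lemma 3** *For every $h\in\mathbb R^N$, the list of the logistic rule satisfies*

$$|Z|\le5\sum_{z\in Z}\max\{0,1-\langle h,z\rangle\}+\Lambda(N,\|h\|).$$

**Proof** Since $\mathcal I(Z,p)+\mathcal I(Z,-p)=\mathcal I(Z)$, each mistake at least halves $\mathcal I$. Let $j\ge1$ be the least integer with $4^j\ge\|h\|^2/N$, and let $q=\mathcal N(2h,I)$. Jensen's inequality gives

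$$|Z|\ln2\le-\ln\mathcal I(Z)\le\sum_{z\in Z}\mathbb E_{w\sim q}\ln\big(1+e^{-\langle w,z\rangle}\big)+\mathrm{KL}\big(q\,\|\,\mathcal N(0,4^jI)\big)+j\ln2 .$$

The divergence is at most $2\|h\|^24^{-j}+Nj\ln2$. The last two terms therefore total at most

$$2N+N\ln4^j\le N\big(2+\ln4+\ln(1+\|h\|^2/N)\big).$$

The function $\ln(1+e^{-t})$ is decreasing and $1$-Lipschitz, and its second derivative is at most $1/4$. Each expectation is thus at most $\frac18+\ln(1+e^{-2})+2\max\{0,1-\langle h,z\rangle\}$. The claim follows from $\ln2-\frac18-\ln(1+e^{-2})>0.44$. ■

The algorithm is given in Figure 2. Its parameter $U<1/\eta$ serves only to limit the length of $Z$. With $R=U/(1-\eta U)$, it holds $O(|\mathcal S|^2\log(2+R))$ numbers between rounds, on every sequence.

> **Initialize:** $\mathcal S=\emptyset$, $f=0$, $Z$ empty. Let $N$ always denote the least power of two with $N\ge\max\{1,|\mathcal S|\}$.
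>
> **For** each instance $\mathbf x$
>
> 1. **If** $\mathbf x$ is far, predict $\operatorname{sign}f(\mathbf x)$. On a mistake, store $\mathbf x$ and set $f\leftarrow f+y\phi(\mathbf x)$.
> 2. **Else if** $\mathcal S=\emptyset$, predict $+1$.
> 3. **Else** apply the logistic rule to the Gram–Schmidt coordinates of $P\phi(\mathbf x)$, padded with zeros to length $N$.
> 4. Empty $Z$ if $N$ has changed or if $|Z|\ge2\Lambda(N,R)$.

Figure 2: The Split Projectron algorithm.

**Theorem 2** *Assume that the Split Projectron is run with $U<1/\eta$ on any finite sequence of examples. For every $g\in\mathcal H$ with $\|g\|\le U$,*

$$M\le123\big(\|g\|^2+2D\big)+\frac{58D}{1-\eta\|g\|}.$$

**Proof** The case $g=0$ is trivial. Let $V=\|g\|>0$, $\varepsilon=1-\eta V$ and $Q=V^2+2D$. At all times $\|f\|^2\le|\mathcal S|$ and $\langle Pg,f\rangle\ge|\mathcal S|-D$. Hence

$$\|Pg\|^2\ge2\langle Pg,f\rangle-\|f\|^2\ge|\mathcal S|-2D. \tag{5}$$

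In particular, there are at most $Q$ far mistakes.

Call *phase $N$* the period during which $N/2<|\mathcal S|\le N$. If $N\ge8D$, then (5) gives $\|Pg\|^2\ge N/4$ throughout the phase, and so

$$1-\eta\|g-Pg\|\ge1-\sqrt{1-\|Pg\|^2/V^2}\ge\frac N{8V^2}.$$

Put $\mu_N=\max\{\varepsilon,N/(8V^2)\}$ if $N\ge8D$, and $\mu_N=\varepsilon$ otherwise. Let $h$ be the coordinate vector of $Pg/\mu_N$, where $P$ is the last projection of the phase. Then $\|h\|\le V/\mu_N\le R$. By Lemma 1, the hinge loss of $h$ on a near mistake of the phase is at most $1/\varepsilon$ times that of $g$.

Step 4 divides the phase into blocks. Consider a block with $m$ near mistakes, on which $g$ has total loss $L$. Lemma 3 gives $m\le5L/\varepsilon+\Lambda(N,V/\mu_N)$. Every block of the phase except possibly the last has $m\ge2\Lambda(N,R)$, and therefore $m\le10L/\varepsilon$. While $\mathcal S$ is empty, each near mistake costs $g$ at least $\varepsilon$, by Lemma 1. Altogether,

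$$M\le Q+\frac{10D}\varepsilon+\sum_N\Lambda(N,V/\mu_N), \tag{6}$$

where the sum runs over the phases that occur.

Let $t=4V^2/N$. The ratio $V^2/(N\mu_N^2)$ is at most $t^3$ if $N\ge8D$, and at most $t/\varepsilon^2$ otherwise. Using $\ln(1+t)\le\sqrt t$ and $2\ln(1/\varepsilon)\le1/\varepsilon$, we get

$$\Lambda(N,V/\mu_N)\le8N+18V\sqrt N+\frac{3N}\varepsilon\,\mathbf 1[N<8D].$$

The values of $N$ are distinct powers of two not exceeding $2Q$. Thus $\sum N\le4Q$, $\sum\sqrt N\le5\sqrt Q$, and $\sum_{N<8D}N\le16D$. Since $V\le\sqrt Q$, the sum in (6) is at most $122Q+48D/\varepsilon$. ■

## 5 Lower Bounds for All Projective Algorithms

We now show in what sense the two algorithms are optimal. The constructions use the linear kernel on the unit ball of a Euclidean space of sufficiently large finite dimension. Part (i) is the standard lower bound for margin classification.

**Theorem 3** *Every $\eta$-projective algorithm can be forced to make the following numbers of mistakes, against a competitor with $\|g\|\le U$.*

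*(i) At least $\lfloor U^2\rfloor$, with $D=0$.*

*(ii) At least $\lfloor L/(1-\eta U)\rfloor$, with $D\le L$, for any $L\ge0$, if $\eta U<1$. If $\eta U\ge1$, arbitrarily many, with $D=0$.*

*(iii) At least $\kappa U^2$, with $D=0$, if $\eta U=\rho\in(1/\sqrt2,1)$ and $U$ is large enough in terms of $\rho$. Here $\kappa>1$ depends only on $\rho$.*

**Proof** (i) Present $\lfloor U^2\rfloor$ orthonormal vectors $e_i$, contradict every prediction, and take $g=\sum_iy_ie_i$.

(ii) Fix a unit vector $e$ and present $\mathbf x_t=\eta y_te$. Nothing is ever stored, so the algorithm's observation does not depend on $y_t$. We may therefore choose $y_t$ opposite to its prediction. The competitor $Ue$ loses $\max\{0,1-\eta U\}$ on each round.

(iii) Take orthonormal vectors $e_1,\dots,e_{2n},e'_1,\dots,e'_q$, and let $\bar e=q^{-1/2}\sum_le'_l$. First present $e_1,\dots,e_{2n}$ and contradict every prediction. All these vectors are stored. Put $z_i=y_ie_i$. Next, for $j=1,\dots,n$, present

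$$\mathbf x=\sqrt{(1-\eta^2)/2}\;(z_{2j-1}-z_{2j})+\eta y\bar e$$

with label $y$. These instances are near. Finally, for $l=1,\dots,q$, present $ye'_l$ with label $y$. In the last two stages the observation does not depend on $y$, so a mistake can be forced on every round. This gives $3n+q$ mistakes.

Fix $a<1$ with $a\rho>1/\sqrt2$, and set

$$q=\lfloor a^2U^2\rfloor,\qquad b=(1-\eta\sqrt q)\sqrt{2/(1-\eta^2)}>0.$$

Let $g=\sum_ig_iz_i+\sum_le'_l$. Here $(g_{2j-1},g_{2j})$ is $(1+b,1)$ if the $j$-th label of the second stage is positive, and $(1,1+b)$ otherwise. Then $D=0$ and $\|g\|^2=n(1+(1+b)^2)+q$. Choose $n$ as large as possible subject to $\|g\|\le U$. As $U\to\infty$ we have $b\to b_\infty=\sqrt2(1-a\rho)<\sqrt2-1$, and so

$$\frac{3n+q}{U^2}\to a^2+\frac{3(1-a^2)}{1+(1+b_\infty)^2}>1.\qquad\blacksquare$$

Combining Theorems 1–3 answers the question of the introduction.

**Corollary 1** *On data with margin $\gamma\le1$, the optimal worst-case number of mistakes of an $\eta$-projective algorithm is exactly $\lfloor1/\gamma^2\rfloor$ for $\eta\le\gamma/10$. It is $\Theta(1/\gamma^2)$ for all $\eta<\gamma$, and infinite for $\eta\ge\gamma$. Against competitors with $\|g\|\le U$ and $D\le L$, where $1\le U<1/\eta$, it is*

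$$\Theta\Big(U^2+\frac L{1-\eta U}\Big).$$

*All implied constants are universal.*

## 6 The Worst Case of the Projectron

A better analysis of the Projectron could not have given these bounds, as we now show. For $0<\rho<1$, let $\psi(r)=1-\rho\sqrt{1-r^2}$. Call a nondecreasing function $r:(0,T]\to[0,1]$ *admissible* if

$$\int_0^s\psi(r(t))\,dt\le r(s)\sqrt s\qquad\text{for all }0<s\le T. \tag{7}$$

Let $F(\rho)$ be the supremum of the lengths $T$ of admissible functions.

**Theorem 4** *If $D=0$ and $\eta\|g\|=\rho\in(0,1)$, the Projectron makes at most $F(\rho)\|g\|^2$ mistakes. Conversely, let $0<T<F(\rho)$, let $U$ be large enough, and let $\eta=\rho/U$. There is a sequence of $\lfloor TU^2\rfloor$ unit vectors, with $D=0$ for some $g$ of norm $U$, all of which the Projectron misclassifies.*

**Proof** We prove the upper bound here and the converse in the appendix. Let $U=\|g\|$. Let $f_m$ and $P_m$ be the hypothesis and the projection after the $m$-th mistake, and put $r_m=\|P_mg\|/U$. This sequence is nondecreasing. Each update has a non-positive inner product with the current hypothesis, so $\|f_m\|^2\le m$. By Lemma 1,

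$$\sum_{j\le m}\psi(r_j)\le\langle g,f_m\rangle=\langle P_mg,f_m\rangle\le Ur_m\sqrt m .$$

Set $r(s)=r_m$ for $(m-1)/U^2<s\le m/U^2$. On this interval the left side of (7) is affine, and it is at most $r_m\sqrt s$ at both endpoints. Concavity of the square root gives (7) in between. Hence $M/U^2\le F(\rho)$. ■

The converse also applies to Projectron++ with a fixed threshold [Idiap, 2009], since it differs from the Projectron only on correctly classified rounds. It remains to estimate $F$.

**Theorem 5** *For $0<\rho<1$,*

$$\frac1{1-\rho}\le F(\rho)\le\frac{j_0^2}{1-\rho^2},$$

*and $(1-\rho^2)F(\rho)\to j_0^2$ as $\rho\to1$.*

**Proof** Define $r(s)$ by $s=\int_0^{r(s)}2t\,\psi(t)^{-2}dt$, until $r$ reaches $1$. Then $\int_0^s\psi(r)^2=r(s)^2$, and the Cauchy–Schwarz inequality gives (7). The length of this function is

$$\int_0^1\frac{2t\,dt}{\psi(t)^2}=\int_0^1\frac{2t\,dt}{(1-\rho t)^2}=\sum_{j\ge0}\frac{2(j+1)}{j+2}\rho^j\ge\frac1{1-\rho}.$$

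For the upper bound we use a Sturm–Picone comparison. Put $\beta=1-\rho^2$, and note that

$$2\psi(r)=\beta+r^2+\big(\rho-\sqrt{1-r^2}\big)^2. \tag{8}$$

If $r$ is admissible, then $a(s)=\int_0^s\psi(r)$ satisfies $2a'\ge\beta+a^2/s$ almost everywhere. The function $W(s)=J_0(\sqrt{\beta s})$ satisfies $(sW')'=-\beta W/4$. Therefore

$$\big(aW^2+2sWW'\big)'=\Big(a'-\frac\beta2\Big)W^2+2aWW'+2sW'^2\ge\frac{(aW+2sW')^2}{2s}.$$

Suppose that $T\ge s_0=j_0^2/\beta$. The expression differentiated on the left vanishes at $0$ and at $s_0$. The right side is non-negative, and it is positive near $s_0$ because $W(s_0)=0\ne W'(s_0)$. Integrating over $[0,s_0]$ gives a contradiction.

For the limit, fix $0<C<j_0^2$. On $(0,C/\beta]$ take

$$r(s)=-2\sqrt s\,\frac{W'(s)}{W(s)}=-\sqrt\beta\,\frac{J_0'}{J_0}\big(\sqrt{\beta s}\big).$$

This function is increasing, by the expansion $-J_0'(x)/J_0(x)=\sum_\omega2x/(\omega^2-x^2)$ over the positive zeros $\omega$ of $J_0$ [Watson, 1944]. It satisfies $2(r\sqrt s)'=\beta+r^2$, and $r^2=O(\beta)$ uniformly as $\beta\to0$.

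The last term of (8) is then $O(\beta^2)$. Hence $\int_0^s\psi(r)\le\kappa\,r(s)\sqrt s$ for some $\kappa=1+O(\beta)$. For small $\beta$, the function $s\mapsto r(\kappa^2s)$ is admissible and has length $C/(\kappa^2\beta)$. Letting $\beta\to0$ and then $C\to j_0^2$ completes the proof. ■

## 7 Discussion

On separable data, the Projectron's storage rule causes no additional worst-case mistakes for $\eta\le\gamma/10$, and costs at most a constant factor for any $\eta<\gamma$. The Projectron itself loses a factor of order $1/(1-\eta/\gamma)$, which is the square root of the factor in the earlier bound. The only unbounded factor that the rule forces for $\eta\|g\|<1$ is the coefficient $1/(1-\eta\|g\|)$ of the hinge loss.

Several questions remain. The largest ratio $\eta/\gamma$ at which Novikoff's bound survives exactly lies between $1/10$ and $1/\sqrt2$, and we have not determined it. The Reweighted Projectron takes cubic time on a mistake, where the Projectron takes quadratic time. The Split Projectron evaluates integrals, and we make no claim about its running time. Neither algorithm predicts with a single linear function of $\phi(\mathbf x)$, and we do not know whether this is necessary. Finally, our results concern the worst case over kernels and sequences, and we have not evaluated the algorithms experimentally.

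## Appendix

**Proof of the converse in Theorem 4** We first construct a step function that satisfies (7) with slack. Take an admissible $r^0$ of length $T_0>T$, and let $\theta=(T/T_0)^{1/6}<1$. On $(0,T]$, the function $r^1(s)=\theta r^0(s/\theta^6)$ satisfies $\int_0^s\psi(r^1)\le\theta^2r^1(s)\sqrt s$.

Let $r=\lceil Kr^1\rceil/K$. Since $\psi$ is uniformly continuous and at least $1-\rho$, we can fix an integer $K$ so large that $r<1$ and $\psi(r)\le\psi(r^1)/\theta$. Then

$$\int_0^s\psi(r)\le\theta\,r(s)\sqrt s\qquad(0<s\le T). \tag{9}$$

The function $r$ is nondecreasing, is at least $1/K$, takes fewer than $K$ values, and is constant near $0$.

Let $M=\lfloor TU^2\rfloor$ and $q_m=Ur(m/U^2)$. Call $m\in\{4,\dots,M\}$ a *jump* if $q_m>q_{m-1}$. With orthonormal vectors $e_i$, define

$$g=\sqrt{q_3^2-2}\;e_1+e_2+e_3+\sum_{\text{jumps }m}\sqrt{q_m^2-q_{m-1}^2}\;e_m+\sqrt{U^2-q_M^2}\;e_0 .$$

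Then $\|g\|=U$, and for large $U$ all the displayed coefficients are at least $1$.

Every label is $-1$, and we specify the signed instances $y_m\mathbf x_m$. On rounds $1,2,3$ and on jumps we use $e_m$, which is far. On every other round we use

$$p+\eta\,\frac{g-Pg}{\|g-Pg\|},$$

where $p$ lies in the current span and satisfies

$$\|p\|^2=1-\eta^2,\qquad\langle f_{m-1},p\rangle=0,\qquad\langle g,p\rangle=\psi(q_m/U). \tag{10}$$

Such an instance is a near unit vector. Every instance of the sequence has score zero, so every round is a mistake. It follows that $\|P_mg\|=q_m$ for $m\ge3$. On near rounds the margin of $g$ is $\psi(q_m/U)+\eta\sqrt{U^2-q_m^2}=1$. Hence $D=0$.

It remains to show that (10) can always be solved. Suppose that the first $m\ge3$ rounds have been constructed. Each update is orthogonal to the hypothesis that precedes it, so $\|f_m\|^2\ge(1-\eta^2)m$. There are at most $K+3$ far rounds, each contributing at most $U$ to $\langle g,f_m\rangle$. By monotonicity and (9), the near rounds contribute at most $1+\theta q_m\sqrt m$. Since $q_m\ge U/K$, the cosine of the angle between $P_mg$ and $f_m$ satisfies

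$$\frac{\langle g,f_m\rangle}{q_m\|f_m\|}\le\frac{\theta+K(K+4)/\sqrt m}{\sqrt{1-\eta^2}}.$$

There is an $m_0$, independent of $U$, such that this is bounded away from $1$ for all $m\ge m_0$ and all large $U$. For $3\le m<m_0$ and large $U$, no jump has yet occurred. Then $\langle g,f_m\rangle\le q_m+m_0$, so the cosine is at most $(1+o(1))/\sqrt3$. In both cases the cosine is positive.

Consequently, the component of $P_mg$ orthogonal to $f_m$ has norm at least a constant times $U$, uniformly in $m$. The orthogonal complement of $f_m$ within the span has dimension at least two. On its sphere of radius $\sqrt{1-\eta^2}$, the functional $\langle g,\cdot\rangle$ therefore takes every value in $[0,1]$ once $U$ is large. This solves (10) for round $m+1$. ■

## References

N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3):640–668, 2005.

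N. Cesa-Bianchi and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. In *Proc. of the 19th Conference on Learning Theory*, 2006.

L. Csató and M. Opper. Sparse representation for Gaussian process models. In *Advances in Neural Information Processing Systems 13*, 2001.

O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing*, 37(5):1342–1372, 2008.

Y. Engel, S. Mannor, and R. Meir. The kernel recursive least-squares algorithm. *IEEE Transactions on Signal Processing*, 52(8):2275–2285, 2004.

Idiap Research Institute. Incremental learning with bounded memory growth. DIRAC Project Deliverable D4.12, 2009.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems 17*, 2004.

J. Li and S. Liao. Improved kernel alignment regret bound for online kernel learning. In *Proc. of AAAI*, 2023. arXiv:2212.12989.

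Y. Liao, J. Li, S. Liao, Q. Hu, and J. Dang. Ahpatron: A new budgeted online kernel learning machine with tighter mistake bound. In *Proc. of AAAI*, 2024. arXiv:2312.07032.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. of the Symposium on the Mathematical Theory of Automata*, 1962.

F. Orabona, J. Keshet, and B. Caputo. The Projectron: A bounded kernel-based Perceptron. In *Proc. of the 25th International Conference on Machine Learning*, 2008.

F. Orabona, J. Keshet, and B. Caputo. Bounded kernel-based online learning. *Journal of Machine Learning Research*, 10:2643–2666, 2009.

S. Shalev-Shwartz and Y. Singer. A primal-dual perspective of online learning algorithms. *Machine Learning*, 69:115–142, 2007.

Y. Sun, F. Gomez, and J. Schmidhuber. On the size of the online kernel sparsification dictionary. In *Proc. of the 29th International Conference on Machine Learning*, 2012.

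P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition, 1944.

P. Zhao, S. C. H. Hoi, and R. Jin. Double updating online learning. *Journal of Machine Learning Research*, 12:1587–1615, 2011.
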